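# Cooperation that never hurts: monotone Empirical Bayes estimation of arrival rates in asynchronous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of monitors, each estimating its own Poisson arrival rate from a sample whose size varies across nodes. Cooperation is known to pay in large networks under suitable priors. We ask whether it can be made to pay always. Assuming only that the rates are exchangeable with finite mean, we construct a distributed estimator that starts from the local sample mean and whose mean square error never increases, at any node and at any time. Outside a degenerate case, the error strictly decreases with each node heard from after the first. The estimator asymptotically matches the oracle that knows the prior. For subexponential priors and equal sample sizes, its regret after hearing from $k$ nodes is $O(\ln^3k/k)$, which is minimax optimal among all estimators, monotone or not. We also determine when a guaranteed gain is possible. Hearing from one node is never enough. If the rates are arbitrary constants, the total error can be uniformly improved if and only if some three nodes have all heard from one another.

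**Index Terms:** distributed estimation, Empirical Bayes, monotone learning, Stein effect, minimax regret.

## I. Introduction

A monitor with few measurements has a poor estimate of its arrival rate. Other monitors observe different rates, but their data reveal how rates are distributed over the network, and this can improve the local estimate. The monitor would like an assurance that using these data will help, whatever that distribution is and whenever communication stops.

Coluccia and Notarstefano [1] studied such cooperation for unequal sample sizes and time-varying directed graphs. For a Gamma prior of known shape, they proposed two distributed estimators and showed that they improve on the decentralized sample mean. The improvement depends on the model. With one measurement per node, assumed shape $a$, and i.i.d. rates of mean $\mu$ and variance $v$, their large-network rule has mean square error (MSE) $\rho^2\mu+(1-\rho)^2v$, where $\rho=\mu/(a+\mu)$. If the shape is wrong, this can exceed the decentralized error $\mu$ by any factor.

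Nonparametric Empirical Bayes [2] dispenses with the Gamma model. Polyanskiy and Wu [3] proved that the minimax regret for $k$ homogeneous counts and subexponential priors has order $\ln^3k/k$. Several estimators attain this rate [3]–[6], and [6] also covers fixed rates. A regret bound, however, does not ensure a gain at a given $k$. For example, if all rates equal a large $\lambda$, Robbins' estimator is zero with high probability, so its error is of order at least $\lambda^2$ rather than $\lambda$. Stein-type estimators [7], [8] do ensure a gain in total error, but they do not approach the Bayes risk of a general prior.

Requiring that more data never hurt is more demanding still. In classification, the existence of a consistent rule with monotone risk was asked in [9] and settled by Pestov [10]. Bousquet et al. [11] then showed that any classifier can be made monotone at an additive cost $O(\sqrt{\ln k/k})$. Weaker forms of monotonicity are studied in [12]. These results do not apply here, since the rates are never observed and the loss is unbounded, and a cost of that size would dominate the regret. In the Empirical Bayes literature, "monotone" has instead meant monotone in the observed count [5], [13].

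We make two contributions. First, we give an estimator whose MSE decreases monotonically, at every node, from the decentralized error to the oracle error. This holds for every prior with finite mean, every network size, all sample sizes and every graph sequence. The estimator also attains the minimax rate of [3], with no extra logarithm. To our knowledge, no consistent nonparametric Empirical Bayes estimator with monotone risk was known, even for centralized homogeneous data. Second, we identify the exact information patterns under which a gain can be guaranteed.

The construction uses three earlier ideas: a Stein-type rule [7], [8], updates that must improve on a baseline under every plausible model [14], [15], and the device from [11] of returning a worse rule with decreasing probability. The difficulty is that the available gain can be arbitrarily small, so no absolute bound on the probability of a bad update suffices. We show that this probability can be bounded by a small multiple of the Stein gain itself.

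Section II states the problem and Section III defines the estimator. Section IV analyzes it, and Section V gives the converse results. The longer proofs are in the Appendix.

## II. Monitoring network and monotone estimation problem

We use the measurement model of [1]. Node $i\in\{1,\dots,N\}$ has a rate $\lambda_i\ge0$ and a deterministic number $n_i\in\{1,\dots,n_{\max}\}$ of measurements $y_{i,1},\dots,y_{i,n_i}$. Given the rates, all measurements are independent, and those of node $i$ are Poisson$(\lambda_i)$. Let $\sigma_i$ be their sum. The decentralized estimator is $\sigma_i/n_i$.

**Assumption II.1 (Exchangeable rates).** The law of $(\lambda_1,\dots,\lambda_N)$ is invariant under permutations. Its marginal $G$ has finite mean $\mu$.

This covers i.i.d. rates, as well as any fixed list of rates assigned to the nodes at random. The decentralized MSE of node $j$ is $\mu/n_j$.

Nodes communicate over an arbitrary sequence of directed graphs by relaying *records*. A record consists of a node's identifier and its measurements. Under *flooding*, a node forwards all the records it knows. It may also forward fewer, for instance one per time slot.

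**Assumption II.2 (Oblivious communication).** The graphs and the choice of records to forward are independent of the rates and measurements.

We condition on the communication pattern throughout. The *informants* of node $j$ are the other nodes whose records it has received. They are listed in order of arrival, with ties broken by identifier, and $k_j(t)$ is their number at time $t$. We write $\mathrm{MSE}_j(k)$ for the error of node $j$ after $k$ informants. Its *regret* is $\mathrm{MSE}_j(k)-\mathrm{mmse}_j(G)$, where
$$\mathrm{mmse}_j(G)=\mathrm E\big[(\mathrm E[\lambda_j\mid\sigma_j]-\lambda_j)^2\big].$$
For i.i.d. rates, this is the error of an oracle that knows $G$ and all the data.

We seek an estimator for which $\mathrm{MSE}_j(k)$ starts at $\mu/n_j$, never increases, and has vanishing regret. The nodes know $n_{\max}$, but not $G$, $N$ or the graphs. Convergence rates will be stated for the subexponential classes
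$$\mathcal G_s=\{G:\ G([x,\infty))\le2e^{-x/s}\ \text{for all }x>0\}.$$
Every Gamma prior belongs to one of them.

## III. Distributed estimation via safe Empirical Bayes updates

All nodes run the same procedure. Fix a node, relabel it $0$, and label its informants $1,2,\dots$. Put
$$n=n_0,\qquad\sigma=\sigma_0,\qquad\theta=n\lambda_0,\qquad z_i=y_{i,1}.$$

### A. Rules and their risks

For a prior $F$ with finite mean $\mu_F$, let
$$f_r^F(y)=\int e^{-r\lambda}\frac{(r\lambda)^y}{y!}\,dF(\lambda).$$
A *rule* is a function $\delta$ on the nonnegative integers, used to estimate $\theta$. Its risk is $R_F(\delta)=\mathrm E_F(\delta(\sigma)-\theta)^2$, where $\lambda_0\sim F$ and $\delta$ is held fixed. The risk is minimized by
$$\beta_F(y)=(y+1)f_n^F(y+1)/f_n^F(y),$$
with $0/0=0$.

Suppose that $\delta$ and $\delta'$ have finite risk and differ at finitely many points. The Poisson identity $\mathrm E[\theta g(\sigma)]=\mathrm E[\sigma g(\sigma-1)]$ (see [16]) gives
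$$R_F(\delta)-R_F(\delta')=\sum_yf_n^F(y)\,\xi(y),\tag{1}$$
where $\xi(y)=\delta(y)^2-\delta'(y)^2-2y[\delta(y-1)-\delta'(y-1)]$ and the last term is zero at $y=0$.

### B. Distributed estimator

*Initial rule.* Let $h(x)=\sum_{a=1}^x1/a$, with $h(0)=0$, and let $d(x)=h(x)h(x+1)$. For $z=(z_0,z_1,z_2)$ put
$$D(z)=\sum_{i=0}^2d(z_i),\qquad\psi_i(z)=\begin{cases}h(z_i)/D(z)&\text{if }z_0z_1z_2>0,\\0&\text{otherwise.}\end{cases}$$
This is a shrinkage term of the kind used in [7], [8]. Define
$$\delta_2(y)=y-\mathrm E_X\,\psi_0(X,z_1,z_2),\qquad X\sim\mathrm{Binomial}(y,1/n).\tag{2}$$
Then $\max(0,y-1)\le\delta_2(y)\le y$.

*Allowed rules.* For $k\ge3$, let $\ell=\ell_k=\ln(kn_{\max})>1$. Let $\mathcal B_k$ be the set of rules satisfying
$$0\le\delta(y)\le2y+4\ell\quad(y\le\ell^2),\qquad\delta(y)=\delta_2(y)\quad(y>\ell^2).$$
These sets increase with $k$ and contain $\delta_2$. For $\delta,\delta'\in\mathcal B_k$, the function in (1) satisfies
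$$|\xi|\le60\ell^4,\qquad\xi(y)=0\ \text{ for }y>\ell^2+1.\tag{3}$$

*Plausible priors.* Group the informants $3,4,\dots$ by sample size. In each group, retain the first, the third, the fifth, and so on. Let $S_k$ be the set retained among $3,\dots,k$, and put
$$U_k=\{0,3,4,\dots,k\}\setminus S_k,\qquad u=|U_k|.$$
Let $m_r$ be the number of $i\in S_k$ with $n_i\ge r$. Let $\hat f_r$ be the empirical distribution of $y_{i,1}+\dots+y_{i,r}$ over these nodes.

For distributions $f,f'$ on the nonnegative integers, define
$$H_L(f,f')^2=\sum_I\Big(\sqrt{f(I)}-\sqrt{f'(I)}\Big)^2,$$
where $I$ runs over the $L+2$ cells $\{0\},\dots,\{L\},(L,\infty)$. Let $\mathcal C_k$ be the set of priors $F$ with finite mean such that
$$H_L(\hat f_r,f_r^F)^2\le\frac{500\,(L+\ell)}{\min(m_r,u)}\tag{4}$$
for all integers $1\le L\le k$ and all $r$ with $m_r\ge1$.

Finally, let $A_k$ be the event that at least three nodes $i\in S_k$ have $1\le z_i\le k$. These events increase with $k$.

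> **Algorithm 1: monotone distributed estimator**
>
> **Initialization.** With fewer than two informants, output $\sigma/n$. On receiving the second, compute $\delta_2$.
>
> **Iterate.** On receiving informant $k\ge3$, set $\delta_k=\delta_{k-1}$ if $A_k$ fails or $\mathcal C_k$ is empty. Otherwise choose $\hat F\in\mathcal C_k$ and
> $$\delta_k\in\arg\min\big\{R_{\hat F}(\delta):\ \delta\in\mathcal B_k,\ R_F(\delta)\le R_F(\delta_{k-1})\ \ \forall F\in\mathcal C_k\big\}.\tag{5}$$
>
> **Output.** With $k\ge2$ informants, toss an independent coin. Output $\sigma/n$ with probability $k^{-2}$, and $\delta_k(\sigma)/n$ otherwise.

The choices in (5) follow any fixed selection rule depending only on $k$, $\mathcal C_k$, $\mathcal B_k$ and $\delta_{k-1}$. The problem is a convex program in at most $\ell^2+1$ variables. Its feasible set is compact and contains $\delta_{k-1}$, so a solution exists.

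## IV. Estimator performance analysis

Assumptions II.1 and II.2 are in force unless stated otherwise.

### A. Monotonicity of the transient

Define
$$V=\tfrac13\,\mathrm E\big[D(z)^{-1};\ z_0z_1z_2>0\big].$$
This number is the same for all nodes. It is positive unless almost surely at most two rates are nonzero. For i.i.d. rates, it is positive whenever $\mu>0$.

**Lemma IV.1.** $\mathrm E(\delta_2(\sigma)-\theta)^2\le n\mu-V$.

The proof is in Appendix A.

Let $F_k$ be the empirical distribution of the rates $\lambda_i$, $i\in U_k$. Consider any rule $\delta$ computed from the data of $\{1,2\}\cup S_k$. By exchangeability, the pair $(\lambda_i,\delta)$ has the same law for every $i\in U_k$. Therefore
$$\mathrm E(\delta(\sigma)-\theta)^2=\mathrm E\,R_{F_k}(\delta).\tag{6}$$
The next lemma shows that $\mathcal C_k$ rarely misses $F_k$. Its second bound is proportional to $V$, however small $V$ is.

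**Lemma IV.2.** Let $k\ge3$, $K=kn_{\max}$ and $\Omega_k=\{F_k\in\mathcal C_k\}$. Then
$$\Pr(\Omega_k^c)\le K^{-17},\qquad\Pr(A_k\cap\Omega_k^c)\le\tfrac32\,k^5K^{-17}\,V.$$

The proof is in Appendix B.

**Theorem IV.3 (Every informant helps).** Under Algorithm 1, every node $j$ satisfies $\mathrm{MSE}_j(0)=\mathrm{MSE}_j(1)=\mu/n_j$ and
$$\mathrm{MSE}_j(k)\le\mathrm{MSE}_j(k-1)-\frac{V}{2n_j^2k^3},\qquad2\le k\le N-1.$$
In particular, the MSE of every node is nonincreasing in time, on every graph sequence.

*Proof.* Put $\gamma_k=n\mu-\mathrm E(\delta_k(\sigma)-\theta)^2$. Lemma IV.1 gives $\gamma_2\ge V$.

For $k\ge3$, identity (6) applies to both $\delta_k$ and $\delta_{k-1}$. The difference $R_{F_k}(\delta_k)-R_{F_k}(\delta_{k-1})$ is zero outside $A_k$. It is nonpositive on $A_k\cap\Omega_k$ by (5), and it is always at most $60\ell^4$ by (3). Since $\ell\le K$ and $k^5>90$, Lemma IV.2 yields
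$$\gamma_{k-1}-\gamma_k\le90\,\ell^4k^5K^{-17}V\le k^{-3}V.\tag{7}$$
As $\sum_{k\ge3}k^{-3}<0.1$, it follows that $\gamma_k\ge0.9V$ for all $k\ge2$.

Including the coin, we have $n^2\mathrm{MSE}_j(k)=n\mu-\Gamma_k$, where $\Gamma_k=(1-k^{-2})\gamma_k$. Now $\Gamma_2\ge3V/4$, and for $k\ge3$,
$$\begin{aligned}\Gamma_k-\Gamma_{k-1}&=(1-k^{-2})(\gamma_k-\gamma_{k-1})+\big((k-1)^{-2}-k^{-2}\big)\gamma_{k-1}\\&\ge-k^{-3}V+2k^{-3}(0.9V)\ \ge\ \tfrac12k^{-3}V.\qquad\square\end{aligned}$$

**Remark IV.4.** The coin is used only to make monotonicity exact. The nonrandomized estimator $\delta_k(\sigma)/n$ already gains at least $0.9V/n^2$ over the decentralized one, for every $k\ge2$.

### B. Convergence to the oracle

Let $M_j(k)$ count the nodes with at least $n_j$ measurements among $j$ and its first $k$ informants.

**Theorem IV.5.** Algorithm 1 has the following properties for every node $j$ and every $2\le k\le N-1$.

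(i) There is a sequence $\varepsilon_k\to0$, depending only on $G$ and $n_{\max}$, such that
$$\mathrm{MSE}_j(k)\le\mathrm{mmse}_j(G)+\varepsilon_k.$$

(ii) If $G\in\mathcal G_s$, then, with $C$ depending only on $s$ and $n_{\max}$,
$$\mathrm{MSE}_j(k)\le\mathrm{mmse}_j(G)+C\min\Big\{\frac{\ln^3k}{M_j(k)},\ k^{-1/(5n_j)}\Big\}.$$

The proof is in Appendix C. The algorithm does not use $s$. The theorem covers even a node that has more measurements than all of its informants.

For comparison we use the following lower bound [3, Theorem 2 and Lemma 5]. For each $s>0$ there is $c>0$ such that, for all large $m$, any estimator of one Poisson mean from $m$ counts with i.i.d. means has worst-case regret at least $c\ln^3m/m$ over $\mathcal G_s$.

**Corollary IV.6.** Let $G\in\mathcal G_s$ and $N\ge3$, and let the nodes use flooding.

(i) If the sample sizes are equal and $k=k_j(t)\ge2$, the regret of node $j$ at time $t$ is at most $C\ln^3k/k$. For large $k$, no distributed algorithm on the same graphs has smaller worst-case regret by more than a constant factor.

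(ii) Suppose, as in [1], that the union of the graphs over each successive block of $Q$ slots is strongly connected. Then $k_j(t)\ge\min\{N-1,\lfloor t/Q\rfloor\}$. For $t\ge(N-1)Q$ and arbitrary sample sizes, the regrets of all nodes sum to at most $C\ln^3N$.

*Proof.* In (i) we have $M_j(k)=k+1$. Under any algorithm, the output of $j$ depends only on its own data and on the data of the $k$ nodes with a time-respecting path to $j$. Their sums are sufficient, so the quoted lower bound applies to the means $n_j\lambda_i$.

For (ii), go backward in time. Each block adds a node to the set that can reach $j$, until this set is the whole network. At that point $M_j(N-1)$ is at least the number of nodes with sample size $n_j$. Hence $\sum_j1/M_j(N-1)\le n_{\max}$. $\square$

Because only exchangeability was assumed, we also obtain a statement with no prior.

**Corollary IV.7.** Let $N\ge3$ and $n_i=n$ for all $i$. Let $\bar\lambda_j$ be the final output of Algorithm 1, averaged over the coin and over all orders of the other $N-1$ nodes. For every fixed $\lambda\in(0,\infty)^N$,
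$$\sum_j\mathrm E(\bar\lambda_j-\lambda_j)^2<\sum_j\lambda_j/n.$$
If the empirical distribution $G_N$ of the rates lies in $\mathcal G_s$, the left side is also at most $N\,\mathrm{mmse}_1(G_N)+C\ln^3N$.

*Proof.* Choose $j$ and the order of its informants uniformly. The relabeled rates are then exchangeable with marginal $G_N$. Apply Theorems IV.3 and IV.5, and then Jensen's inequality. $\square$

## V. Limits of cooperation

The results of this section hold for arbitrary, possibly randomized, estimators. The first shows that Algorithm 1 starts to gain as early as possible.

**Theorem V.1 (One informant is not enough).** Suppose node $j$ uses only its own data and those of one other node. If its MSE is at most $\mu/n_j$ whenever the rates are i.i.d. lognormal, then its estimator equals $\sigma_j/n_j$ almost surely.

We next drop exchangeability. Let $\mathcal I_i\ni i$ be the set of nodes whose data node $i$ may use. Call a family of estimators *safe* if
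$$\sum_i\mathrm E_\lambda(\hat\lambda_i-\lambda_i)^2\le\sum_i\lambda_i/n_i\qquad\text{for all }\lambda\in(0,\infty)^N.\tag{8}$$
A *triangle* is a set of three nodes that is contained in $\mathcal I_i$ for each of its members $i$.

**Theorem V.2.** If there is a triangle, some family satisfies (8) strictly for every $\lambda$. If there is none, the decentralized family is the only safe one.

Both proofs are in Appendix D. With complete information and equal sample sizes, Theorem V.2 reduces to Peng's threshold $N\ge3$ [7].

**Remark V.3.** On a directed cycle with flooding, the first triangle appears after $\lceil2N/3\rceil$ slots. Before then, no algorithm can guarantee any gain for arbitrary fixed rates, even in total error. For exchangeable rates with $V>0$, every node gains after two slots, and again at each later slot until it has heard from everyone.

## VI. Conclusions

Cooperative estimation of arrival rates can be made beneficial to every node throughout the transient, with no parametric model for the prior. Two informants are necessary and sufficient. For subexponential priors and equal sample sizes, this guarantee costs only a constant factor in minimax regret.

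The constants in Algorithm 1 are conservative, and we make no claim about its numerical performance in small networks. Unlike push-sum, it uses identifiers. We do not claim that Theorem IV.5(ii) is sharp for every profile of sample sizes. It remains open whether a monotone estimator can attain the smaller minimax rate $(\ln k/\ln\ln k)^2/k$ known for bounded priors [3].

## Appendix

### A. Proof of Lemma IV.1

Let $e_i$ be the $i$th unit vector, and put
$$T_i(z)=\psi_i(z)^2-2z_i[\psi_i(z)-\psi_i(z-e_i)],$$
where the second term is zero if $z_i=0$. The Poisson identity gives
$$\mathrm E_\lambda T_i=\mathrm E_\lambda[\psi_i^2-2(z_i-\lambda_i)\psi_i].$$

If some coordinate of $z$ is zero, all the $T_i$ vanish. Otherwise let $D=D(z)$ and $D_i=D(z-e_i)>0$. Then $\psi_i(z-e_i)=h(z_i-1)/D_i$ and $D-D_i\le2h(z_i)/z_i$. Hence
$$\begin{aligned}z_i[\psi_i(z)-\psi_i(z-e_i)]&=\frac1D-\frac{z_ih(z_i-1)(D-D_i)}{DD_i}\\&\ge\frac1D-\frac{2d(z_i-1)}{DD_i}\ \ge\ \frac1D-\frac{2d(z_i)}{D^2}.\end{aligned}$$
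The last step holds because $x/(x+c)$ increases in $x$. These three lower bounds sum to $1/D$, and $\sum_i\psi_i^2\le1/D$. Thus
$$T_0+T_1+T_2\le-1/D\qquad\text{if }z_0z_1z_2>0.\tag{9}$$

Given $\sigma$, $z_1$, $z_2$ and the rates, $z_0$ is Binomial$(\sigma,1/n)$. By Jensen's inequality,
$$\mathrm E(\delta_2(\sigma)-\theta)^2\le\mathrm E(\sigma-\theta-\psi_0)^2=n\mu+\mathrm ET_0.$$
The equality uses that, given the rates, the other measurements of node $0$ are independent of $z$. By exchangeability and (9), $\mathrm ET_0=\frac13\mathrm E(T_0+T_1+T_2)\le-V$. $\square$

### B. Proof of Lemma IV.2

*Step 1: a deviation bound.* Let $c\in[0,\infty)^q$ be random and let $\nu\in[0,\infty)^q$. Suppose that
$$\mathrm Ee^{t\cdot c}\le\exp\sum_y\nu_y(e^{t_y}-1)\qquad\text{for all }t\in\mathbb R^q.\tag{10}$$
We claim that $X=\sum_y(\sqrt{c_y}-\sqrt{\nu_y})^2$ satisfies
$$\Pr(X>9q+4x)\le e^{-x}.\tag{11}$$

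Coordinates with $\nu_y=0$ vanish almost surely and can be dropped. For a vector $a$ of nonnegative integers, let $Q_a=\prod_y[a_y^2,(a_y+1)^2]$. Let $b$ be the point of $Q_a$ nearest to $\nu$, and put $\zeta_y=|\sqrt{b_y}-\sqrt{\nu_y}|$.

With $t_y=\ln(b_y/\nu_y)$, we have $t\cdot c\ge t\cdot b$ on $Q_a$. Therefore
$$\Pr(c\in Q_a)\le\exp\Big(-\sum_y\big[b_y\ln(b_y/\nu_y)-b_y+\nu_y\big]\Big)\le e^{-\sum_y\zeta_y^2},$$
where we used $\ln(b_y/\nu_y)\ge2(1-\sqrt{\nu_y/b_y})$.

On $Q_a$ we also have $X\le2\sum_y\zeta_y^2+2q$. Summing over $a$ gives
$$\mathrm Ee^{X/4}\le e^{q/2}\Big(1+2\sum_{i\ge0}e^{-i^2/2}\Big)^q\le e^{9q/4}.$$
Markov's inequality proves (11).

*Step 2: conditioning.* Let $J\subseteq S_k$ have zero or three elements. Condition on the rates and measurements of $J$, and on the unordered list of the remaining rates. These remaining rates are then in uniformly random order. Let $\Pi$ be their empirical distribution.

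Fix $L$ and $r$. Let $p(\lambda)$ be the vector of the $L+2$ cell probabilities of Poisson$(r\lambda)$, and let $\bar p=\int p\,d\Pi$. Consider two choices of a set $W$ and a vector $c$:

- $W=\{i\in S_k\setminus J:n_i\ge r\}$, with $c$ the cell counts of the partial sums of these nodes;
- $W=U_k$, with $c=\sum_{i\in W}p(\lambda_i)$.

Put $\phi(\lambda)=\sum_yp_y(\lambda)e^{t_y}$. In both cases,
$$\mathrm Ee^{t\cdot c}\le\mathrm E\prod_{i\in W}\phi(\lambda_i)\le\Big(\int\phi\,d\Pi\Big)^{|W|}.$$
The first step is an equality for the first choice, and is Jensen's inequality for the second. The second step is Maclaurin's inequality for elementary symmetric means. Since $x\le e^{x-1}$, condition (10) holds with $\nu=|W|\bar p$.

Apply (11) with $x=19\ell$, and put $\tau=9(L+2)+76\ell$. Restoring the nodes of $J$ to the first choice moves each of the vectors $\sqrt c$ and $\sqrt\nu$ by at most $\sqrt3$ in Euclidean norm. So, except with conditional probability $2K^{-19}$,
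$$\sqrt{m_r}\,H_L(\hat f_r,f_r^\Pi)\le\sqrt\tau+2\sqrt3,\qquad\sqrt u\,H_L(f_r^{F_k},f_r^\Pi)\le\sqrt\tau.$$
Since $(2\sqrt\tau+2\sqrt3)^2\le6\tau+36\le500(L+\ell)$, the triangle inequality gives (4) for $F_k$. There are at most $K$ pairs $(L,r)$. The conditional probability of $\Omega_k^c$ is therefore at most $K^{-17}$.

*Step 3: conclusion.* Taking $J=\emptyset$ proves the first claim. A union bound over triples $J$ gives
$$\Pr(A_k\cap\Omega_k^c)\le\binom k3K^{-17}\Pr(1\le z_0,z_1,z_2\le k).$$
On the last event, $D(z)\le3d(k)\le3k^2$. Its probability is thus at most $9k^2V$, which proves the second claim. $\square$

### C. Proof of Theorem IV.5

Write $F=F_k$ and $f=f_n^F$. The mean of the random measure $F$ is $G$. By Theorem IV.3 we may assume that $k$ is large, and in particular that $\min(m_1,u)\ge k/4$. The coin adds at most $\mu k^{-2}$ to the MSE. By (6), it therefore suffices to compare $\mathrm ER_F(\delta_k)$ with $R_G(\beta_G)=n^2\mathrm{mmse}_j(G)$. Constants $C$ depend only on $n_{\max}$, and in Step 5 also on $s$.

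*Step 1: the updated rule is not dominated.* On $A_k\cap\Omega_k$, for every $\delta^\circ\in\mathcal B_k$ there is $F'\in\mathcal C_k$ such that
$$R_{F'}(\delta_k)\le R_{F'}(\delta^\circ).\tag{12}$$
Otherwise $\delta^\circ$ would be feasible in (5) and would have a strictly smaller objective.

*Step 2: from one measurement to $n$.* We use a three-lines argument, as in [17]. For any priors $F,F'$, let $\epsilon=\|f_1^F-f_1^{F'}\|_1$ and
$$\Phi(w)=\int e^{-\lambda/w}\,d(F-F')(\lambda).$$
This function is analytic and bounded by $2$ for $\operatorname{Re}w>0$.

The generating function of $f_r^F-f_r^{F'}$ at $\zeta$ equals $\Phi\big(1/(r(1-\zeta))\big)$. The punctured circle $|\zeta|=1$, $\zeta\ne1$, corresponds to the line $\operatorname{Re}w=1/(2r)$. Hence $|\Phi|\le\epsilon$ on $\operatorname{Re}w=1/2$. Hadamard's three-lines theorem then gives $|\Phi|\le2\epsilon^{1/n}$ on $\operatorname{Re}w=1/(2n)$. By Fourier inversion,
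$$\sup_y|f_n^F(y)-f_n^{F'}(y)|\le2\epsilon^{1/n}.$$

Now let $F,F'\in\mathcal C_k$. Use (4) with $r=1$ and $L=\lceil\sqrt k\rceil$, and Markov's inequality on the last cell, to get
$$\epsilon\le2H_L(f_1^F,f_1^{F'})+2\mu_F/L\le C(1+\mu_F)k^{-1/4}.$$
Together with (1), (3) and (12), this shows that on $A_k\cap\Omega_k$, for all $\delta^\circ\in\mathcal B_k$,
$$R_F(\delta_k)-R_F(\delta^\circ)\le C(1+\mu_F)\,\ell^6k^{-1/(4n)}.\tag{13}$$

*Step 3: the case without updates.* On $A_k^c$ no update has occurred. Thus $\delta_k=\delta_2$, and
$$R_F(\delta_2)\le2n\mu_F+2\Pr\nolimits_F(\sigma\ge1)\le4n\mu_F.$$
Also $\hat f_1([1,L])\le2/m_1$ for $1\le L\le k$. On $\Omega_k$, inequality (4) then gives $f_1^F([1,L])\le C(L+\ell)/k$. Since $\mu_F=\sum_yyf_1^F(y)$, we obtain
$$\mathrm E[R_F(\delta_k);A_k^c\cap\Omega_k]\le\frac{CL(L+\ell)}k+4n\,\mathrm E[z_0;z_0>L].\tag{14}$$

*Step 4: proof of (i).* Let $\delta^\circ(y)=\beta_G(y)$ if $y\le\ell^2$ and $\beta_G(y)\le4\ell$, and let $\delta^\circ(y)=\delta_2(y)$ otherwise. Then $\delta^\circ\in\mathcal B_k$, and (6) gives
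$$\mathrm ER_F(\delta^\circ)\le R_G(\beta_G)+\mathrm E\big[(|\sigma-\theta|+1)^2;\ \sigma>\ell^2\text{ or }\beta_G(\sigma)>4\ell\big].$$
The last term tends to zero by dominated convergence, because $\mathrm E(\sigma-\theta)^2=n\mu<\infty$.

It remains to bound $\mathrm E[R_F(\delta_k)-R_F(\delta^\circ)]$. On $A_k\cap\Omega_k$ use (13). On $A_k^c\cap\Omega_k$ use (14) with $L=\lceil k^{1/3}\rceil$. On $\Omega_k^c$ use (3) and Lemma IV.2. All three bounds tend to zero and can be taken to depend only on $G$ and $n_{\max}$.

*Step 5: proof of (ii).* For $G\in\mathcal G_s$, both $\theta$ and $\sigma$ have uniformly exponential tails. Choose $L=\lceil C_0\ell\rceil\ge2$, with $C_0=C_0(s,n_{\max})$, such that
$$\mathrm E[1+\sigma^2+\theta^2;\ \sigma\ge L]\le k^{-2}.$$
For large $k$ we have $L\le\min(\ell^2,k)$. Put $B=2L+4\ell$, $\beta=\beta_F$ and $\Delta=\delta_k-\beta$. Since $\mathrm ER_F(\beta_F)\le\mathrm ER_F(\beta_G)=R_G(\beta_G)$, it is enough to bound the mean of
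$$R_F(\delta_k)-R_F(\beta)=\sum_yf(y)\Delta(y)^2.$$
By (14), the event $A_k^c\cap\Omega_k$ contributes $O(\ell^2/k)$.

Direct integration gives $f(y)\,\mathrm E_F[e^{\theta/2}\mid\sigma=y]\le2^y$. By Jensen's inequality,
$$\beta(y)\le2y+2\ln(1/f(y))\qquad\text{when }f(y)>0.\tag{15}$$

Let $Y=\{y<L:f(y)\ge k^{-2}\}$. We first bound the terms outside $Y$. The function $x\mapsto x(2L+2\ln(1/x))^2$ increases on $(0,1]$. By (15), the terms with $y<L$ and $y\notin Y$ therefore sum to at most $LB^2k^{-2}$. The terms with $y\ge L$ sum to at most
$$\mathrm E_F[(\delta_k(\sigma)-\theta)^2;\sigma\ge L]\le\mathrm E_F[(2\sigma+4\ell)^2+\theta^2;\sigma\ge L],$$
whose mean is $O(\ell^2k^{-2})$.

We are left with $Z=\sum_{y\in Y}f(y)\Delta(y)^2$. On $Y$ we have $\beta\le B$ and $|\Delta|\le B$, so $Z\le B^2$. Hence $\Omega_k^c$ contributes at most $B^2K^{-17}$.

On $A_k\cap\Omega_k$, let $\delta^\circ$ equal $\beta$ on $Y$ and $\delta_k$ elsewhere. By (15), $\delta^\circ\in\mathcal B_k$. Moreover $Z=R_F(\delta_k)-R_F(\delta^\circ)$. Inequality (13) now proves the bound $Ck^{-1/(5n)}$.

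For the other bound, take $F'$ from (12). Put
$$f'=f_n^{F'},\qquad H=H_L(f,f'),\qquad\eta_y=\big|\sqrt{f'(y)}-\sqrt{f(y)}\big|.$$
Using (1) and $\beta(y)f(y)=(y+1)f(y+1)$, inequality (12) becomes
$$\sum_{y\in Y}\big[f'(y)\Delta(y)^2+2\Delta(y)\omega(y)\big]\le0,\tag{16}$$
where
$$\omega(y)=\beta(y)(f'-f)(y)-(y+1)(f'-f)(y+1).$$
We have $|f'-f|\le2\eta\sqrt f+\eta^2$. For $y\in Y$ we also have
$$(y+1)\sqrt{f(y+1)}=\sqrt{(y+1)\beta(y)f(y)}\le B\sqrt{f(y)}.$$
Consequently,
$$|\omega(y)|\le2B\sqrt{f(y)}\,(\eta_y+\eta_{y+1})+B(\eta_y^2+\eta_{y+1}^2).$$
Insert this and $f'\ge f/2-\eta^2$ into (16). The Cauchy–Schwarz inequality gives
$$Z/2-B^2H^2\le8BH\sqrt Z+4B^2H^2,$$
and hence $Z\le276B^2H^2$.

The retention rule ensures that $M_j(k)\le2m_n+3$. If $m_n\ge1$, applying (4) to $F$ and $F'$ gives
$$H^2\le\frac{2000(L+\ell)}{\min(m_n,u)}\le\frac{C\ell}{M_j(k)},$$
so $Z\le C\ell^3/M_j(k)$. If $m_n=0$, then $M_j(k)\le3$, and the same bound follows from $Z\le B^2$. Adding the contributions proves (ii). $\square$

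### D. Proofs of Theorems V.1 and V.2

*Preliminaries.* We use Blyth's method [18]. Write $\hat\lambda_i=(\sigma_i+g_i)/n_i$, and put
$$\mathcal E_i(\lambda)=\mathrm E_\lambda(\sigma_i+g_i-n_i\lambda_i)^2-n_i\lambda_i.$$
Let $x$ consist of one or two log-rates, including $x_i=\ln\lambda_i$, and hold the other rates fixed. Let $p(x)$ be a mixture, of finite total mass, of centered isotropic Gaussian densities with variances bounded away from $0$ and $\infty$. With $I(p)=\int|\nabla p|^2/p$, we claim that
$$\int\mathcal E_i\,p\ \ge\ \frac12\int\mathrm E_\lambda[g_i^2]\,p-2I(p).\tag{17}$$

If the integral on the right is infinite, so is the one on the left. Otherwise, note that the derivative of the log-likelihood in $x_i$ is $\sigma_i-n_i\lambda_i$. Integrating by parts for each data value gives
$$2\int\mathrm E_\lambda[(\sigma_i-n_i\lambda_i)g_i]\,p=-2\int\mathrm E_\lambda[g_i]\,\partial_ip\ \ge\ -\frac12\int\mathrm E_\lambda[g_i^2]\,p-2I(p).$$
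All sums converge absolutely by Cauchy–Schwarz. This proves (17).

In dimension two, for $T\ge2$ and $\epsilon=e^{-T}$, take
$$p_T(x)=\frac{P(|x|^2)}T,\qquad P(w)=\int_\epsilon^1e^{-vw}\,\frac{dv}v.$$
This is a mixture of i.i.d. lognormal laws for the two rates, and $p_T\ge1/e$ on the unit disc.

We have $|P'(w)|\le\min(1,e^{-\epsilon w}/w)$. For $w\le1$, $P(w)\ge T/e$. For $w\ge1$, restricting the integral to $[\epsilon,\epsilon+1/(2w)]$ gives
$$P(w)\ge e^{-\epsilon w-1/2}\ln\big(1+1/(2\epsilon w)\big).$$
It follows that
$$I(p_T)=\frac{4\pi}T\int_0^\infty\frac{wP'(w)^2}{P(w)}\,dw\le\frac CT\Big(1+\int_\epsilon^\infty\frac{e^{-a}\,da}{a\ln(1+1/(2a))}\Big)=O\Big(\frac{\ln T}T\Big).$$

*Proof of Theorem V.1.* The hypothesis implies $\int\mathcal E_jp_T\le0$. By (17),
$$\int_{|x|\le1}\mathrm E_\lambda[g_j^2]\,dx\le4e\,I(p_T)\longrightarrow0.$$
Every data value has positive probability, so $g_j=0$ almost surely. $\square$

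*Proof of Theorem V.2.* Suppose there is a triangle. On its three nodes use
$$\hat\lambda_i=\sigma_i/n_i-n_i\psi_i/n_{\max}^2,$$
and elsewhere use the decentralized estimator. The total excess error is at most $n_{\max}^{-2}\,\mathrm E_\lambda(T_0+T_1+T_2)$, which is negative by (9).

For the converse, it suffices to treat nonrandomized families. Indeed, averaging a safe family over its randomization, even a shared one, preserves safety. If the averaged $g_i$ all vanish, then $\mathcal E_i=\mathrm E_\lambda g_i^2$, and safety forces $g_i=0$.

We use induction on $N$. For $N=2$, sum (17) with weights $n_i^{-2}$ and $p=p_T$, and let $T\to\infty$. The case $N=1$ follows by adding an isolated node.

Let $N\ge3$, and let $(g_l)$ be a safe family on a network without triangles. There are nodes $i\ne a$ with $a\notin\mathcal I_i$. Give $\ln\lambda_a$ the law $\mathcal N(0,\tau^2)$. By (17), the average of $\mathcal E_a$ is at least $-2\tau^{-2}$. The other nodes therefore have average total excess error at most $2\tau^{-2}$, for every value of their rates.

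For $l\ne a$, let $g_l^\tau$ be the average of $g_l$ over $\lambda_a$ and the data of $a$. It is well defined because the averaged risks are finite. By Jensen's inequality, the family $(g_l^\tau)_{l\ne a}$ also has total excess error at most $2\tau^{-2}$.

Evaluating this bound with all remaining rates equal to $1$ shows that each value of $g_l^\tau$ is bounded uniformly in $\tau\ge1$. The sample space is countable, so these functions converge pointwise along some sequence $\tau\to\infty$. By Fatou's lemma, the limit is a safe family on the remaining $N-1$ nodes. By induction, it is zero.

Node $i$ does not use the data of $a$, so $g_i^\tau=g_i$. Hence $g_i=0$. Finally, fix $\lambda_i=1$ and regard the data of $i$ as a shared randomization. The other $N-1$ estimators form a safe family without triangles, so their $g_l$ vanish as well. $\square$
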